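# A SHORT PROOF OF THE MONOTONICITY THEOREM FOR CLUSTERING WITH RELATIONAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of the theorem of Ferligoj and Batagelj characterizing the Lance and Williams coefficients that guarantee monotonic hierarchical clustering under a relational constraint. Sufficiency follows from one inequality, and necessity from its case of equality. As in the original, dissimilarities are nonnegative throughout, and coefficients that vary between steps are tested on arbitrary data at the step where they are used. Two examples show that neither convention can simply be omitted.

Key Words: constrained hierarchical clustering, Lance and Williams formula, monotonicity.

When only neighbouring clusters may be fused, a cluster can appear in the dendrogram below one of its own parts. Ferligoj and Batagelj [1982] determined which coefficients in the formula of Lance and Williams [1967] exclude this. Their proof treats two cases for sufficiency and four for necessity, two of which split again according to whether a denominator vanishes.

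The proof given here replaces these cases with one observation. Three of the four coefficients matter only through a single number $\mu$, the best constant in a lower bound for the updated dissimilarity. The whole proof is in Appendix A and relies on no other result.

## Hierarchical Clustering with Relational Constraint

We use the following notation:

- $E$ — a finite set of *units*;
- $D$ — a *dissimilarity matrix* on $E$: symmetric, nonnegative, with zero diagonal;
- $R$ — a *relational constraint*: a symmetric and reflexive relation on $E$ such that $(E,R)$ is connected and $R\ne E\times E$;
- $d$ — the dissimilarity between current clusters, initially given by $D$;
- $h(C)$ — the *level* of the cluster $C$.

Two distinct clusters are *neighbours* if $R$ relates a unit of one to a unit of the other. The procedure is:

1. Begin with the one-unit clusters, all at level $0$.
2. While more than one cluster remains:

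   2.1. Among the pairs of neighbours choose a pair $(C_p,C_q)$ with the least dissimilarity $z=d(C_p,C_q)$. Ties may be resolved in any way.

   2.2. Replace this pair by $C_r=C_p\cup C_q$ and put $h(C_r)=z$.

   2.3. For every other cluster $C_s$, write $x=d(C_p,C_s)$ and $y=d(C_q,C_s)$, and put

$$d(C_r,C_s)=\alpha_1x+\alpha_2y+\beta z+\gamma|x-y|. \tag{1}$$

The real coefficients $\alpha_1,\alpha_2,\beta,\gamma$ may differ from one update to another. The resulting clustering is *monotonic* if every fusion satisfies

$$h(C_r)\ge\max\bigl(h(C_p),h(C_q)\bigr). \tag{2}$$

## Monotonicity Theorem

Two conventions of the original paper are needed to read the theorem precisely.

**(A)** The values $x,y,z$ entering (1) are nonnegative. Ferligoj and Batagelj include nonnegativity in their definition of dissimilarity between clusters, and use it in the first case of their sufficiency proof.

**(B)** The coefficients of a step must guarantee monotonicity for arbitrary dissimilarities and an arbitrary relational constraint on the clusters present at that step. This is how their necessity proof treats the coefficients. For constant coefficients it adds nothing, since the step can be taken to be the first.

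**Theorem** [Ferligoj & Batagelj, 1982]. *With conventions (A) and (B), monotonicity is guaranteed for all dissimilarities and all relational constraints iff the coefficients of every update satisfy*

$$
\begin{aligned}
&\text{(i)} && \alpha_1+\alpha_2\ge0,\\
&\text{(ii)} && \gamma+\min(\alpha_1,\alpha_2)\ge0,\\
&\text{(iii)} && \min\bigl(\alpha_1+\alpha_2,\ \gamma+\min(\alpha_1,\alpha_2)\bigr)+\beta\ge1.
\end{aligned}\tag{3}
$$

*Explicitly:*

*(a) If every update has nonnegative arguments and satisfies (3), the clustering is monotonic.*

*(b) Suppose that at some step the coefficients for $(C_p,C_q,C_s)$ violate (3). Then the clusters present at that step can be given a dissimilarity matrix and a relational constraint for which $C_p$ and $C_q$ are fused and the next fusion violates (2).*

For the usual size-dependent strategies, (B) can be dispensed with. The following supplement is not used in the proof of the theorem. It is proved in Appendix B.

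**Supplement.** *Let the coefficients be functions of $(|C_p|,|C_q|,|C_s|)$, always with $\alpha_1+\alpha_2>0$. If (3) fails for some triple of sizes, then for some $E$, $D$ and $R$ a run starting from one-unit clusters is nonmonotonic.*

## Some Other Work on Monotonicity

For unconstrained clustering, Milligan [1979] gave sufficient conditions on the coefficients, and Batagelj [1981] gave necessary and sufficient ones. For the constrained theorem, the original proof is the only earlier one known to us. Randriamihamison, Vialaneix and Neuvial [2019] quote the result in their study of Ward's method. They also note that a drop in level must involve the cluster just formed.

From Ferligoj and Batagelj we keep two ideas. One is that $\max(x,y)\ge z$ for every neighbour of the new cluster. The other is to obtain a counterexample by prescribing $x$ and $y$. Choices with $x=y$, or with one of the two equal to zero, already occur among their cases.

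The regrouping (5) below is the two-variable form of the Choquet integral, or Lovász extension [Choquet, 1954; Lovász, 1983]. Comparing such piecewise linear functions at vectors of zeros and ones is a standard device. Gagolewski, Cena, James and Beliakov [2023] use it to study unconstrained linkages based on ordered weighted averages. Our contribution is to apply it to (1), so that one sharp bound gives both directions of the theorem.

## Examples

The first example shows that (A) is needed. Take $\alpha_1=\alpha_2=2$, $\beta=-1$, $\gamma=0$, which satisfy (3). Let $R$ be the path $1-2-3-4$, with $d(1,2)=2$, $d(2,3)=d(3,4)=3$ and all other dissimilarities $0$. The first fusion gives

$$d(\{1,2\},3)=4,\qquad d(\{1,2\},4)=-2.$$

Next $\{3,4\}$ is formed at level $3$. If the negative value is admitted into (1), the last fusion has level $8-4-3=1$. Thus (3) and the nonnegativity of $D$ alone do not ensure monotonicity.

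The second example concerns (B). Use $(\alpha_1,\alpha_2,\beta,\gamma)=(0,0,1,0)$ when two single units are fused. Otherwise name the pair so that $|C_p|\ge|C_q|$ and use $(1,0,0,0)$, which violates (3iii). Let $c$ be the level of the first fusion. By induction and connectedness, every dissimilarity involving a cluster of several units equals $c$, and every fusion has level $c$. All runs from one-unit clusters are therefore monotonic. So (B) cannot be omitted from the theorem, nor the assumption $\alpha_1+\alpha_2>0$ from the supplement.

## Conclusion

For nonnegative $x,y$ with a given maximum $t$, the least value of the Lance and Williams formula is $\mu t+\beta z$. Conditions (3) say exactly that this is at least $z$ whenever $t\ge z\ge0$. Under conventions (A) and (B), both directions of the monotonicity theorem follow from this fact.

## Appendix A: The Proof of the Theorem

Put

$$\mu=\min(\alpha_1+\gamma,\ \alpha_2+\gamma,\ \alpha_1+\alpha_2).$$

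Then (3) reads

$$\mu\ge0,\qquad \mu+\beta\ge1. \tag{4}$$

Let $x,y\ge0$ and $w=\min(x,y)$. Since $|x-y|=(x-w)+(y-w)$, formula (1) is

$$d(C_r,C_s)=(\alpha_1+\gamma)(x-w)+(\alpha_2+\gamma)(y-w)+(\alpha_1+\alpha_2)\,w+\beta z. \tag{5}$$

The weights $x-w$, $y-w$, $w$ are nonnegative and add up to $\max(x,y)$. Hence

$$d(C_r,C_s)\ge\mu\max(x,y)+\beta z. \tag{6}$$

For $t>0$, the choices $(x,y)=(t,0),(0,t),(t,t)$ put all the weight on the first, second and third term respectively. So one of them gives equality in (6).

*Sufficiency.* Assume (4), and consider a fusion at level $z$. Just before it, all pairs of neighbours have dissimilarity at least $z$. A neighbour $C_s$ of $C_r$ was a neighbour of $C_p$ or of $C_q$, so $\max(x,y)\ge z$. By (6) and (4),

$$d(C_r,C_s)\ge(\mu+\beta)z\ge z.$$

Pairs not involving $C_r$ are unchanged, so the next level is at least $z$. Thus the levels never decrease, which gives (2).

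*Necessity.* If (4) fails, there is a $t>1$ with $\mu t+\beta<1$: take $t$ large if $\mu<0$, and close to $1$ otherwise. Put $z=1$, choose $(x,y)$ as above to give equality in (6), and give all other pairs of clusters dissimilarity $t$. Declare all pairs to be neighbours, except one of $(C_p,C_s)$, $(C_q,C_s)$ having dissimilarity $\min(x,y)$. This relation is connected and not complete.

Every pair of neighbours other than $(C_p,C_q)$ has dissimilarity $t>1$, so $C_r=C_p\cup C_q$ is formed at level $1$. Now $C_r$ and $C_s$ are neighbours with

$$d(C_r,C_s)=\mu t+\beta<1,$$

while pairs not involving $C_r$ still have dissimilarity $t$. The next fusion therefore involves $C_r$ and has level below $h(C_r)=1$, violating (2). ∎

*Remark.* Given (3), convention (A) need not be assumed in two situations. If always $\beta\ge0$, then (6) keeps all dissimilarities nonnegative. If always $\gamma\ge\max(\alpha_1,\alpha_2)$, then $\mu=\alpha_1+\alpha_2$, so (6) holds whatever the sign of $w$, and the sufficiency argument gives $z\ge0$ inductively. These situations cover the maximum strategy and both modifications of Ward's strategy proposed by Ferligoj and Batagelj.

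## Appendix B: The Proof of the Supplement

Choose a triple of sizes that violates (3) and has the least sum. Take the three-cluster counterexample of Appendix A for its coefficients. If $x$ or $y$ is zero, increase it slightly; by continuity this is still a counterexample.

Let $E$ consist of three disjoint blocks $C_p,C_q,C_s$ of these sizes. Relate two units if their blocks are equal or are neighbours in the counterexample. Let $D$ be zero within blocks and a positive constant between each two blocks. Resolve ties, and the order within a fused pair, by a fixed numbering of the units that lists $C_p$ first.

Until all blocks are assembled, dissimilarities stay zero within blocks and positive between them. Indeed, while this holds, the next fusion is within a block and has $z=0$. An update within that block gives $0$. An update to another block involves no unit of the third block, so it satisfies (3) by minimality. By (5), its value is at least $(\alpha_1+\alpha_2)w>0$.

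The order of these fusions is thus independent of the three constants. For $z=0$, formula (1) is positively homogeneous in $(x,y)$. Hence the dissimilarity between two assembled blocks is a fixed positive multiple of their constant. Choose the constants so that these three dissimilarities are those of the counterexample. The last fusion then violates (2). ∎

## REFERENCES

Batagelj, V. Note on ultrametric hierarchical clustering algorithms. *Psychometrika*, 1981, *46*, 351–352.

Choquet, G. Theory of capacities. *Annales de l'Institut Fourier*, 1954, *5*, 131–295.

Ferligoj, A., & Batagelj, V. Clustering with relational constraint. *Psychometrika*, 1982, *47*, 413–426.

Gagolewski, M., Cena, A., James, S., & Beliakov, G. Hierarchical clustering with OWA-based linkages, the Lance–Williams formula, and dendrogram inversions. *Fuzzy Sets and Systems*, 2023, *473*, 108740.

Lance, G. N., & Williams, W. T. A general theory of classificatory sorting strategies, 1. Hierarchical systems. *The Computer Journal*, 1967, *9*, 373–380.

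Lovász, L. Submodular functions and convexity. In A. Bachem, M. Grötschel, & B. Korte (Eds.), *Mathematical programming: The state of the art*. Berlin: Springer, 1983, 235–257.

Milligan, G. W. Ultrametric hierarchical clustering algorithms. *Psychometrika*, 1979, *44*, 343–346.

Randriamihamison, N., Vialaneix, N., & Neuvial, P. *Applicability and interpretability of hierarchical agglomerative clustering with or without contiguity constraints*. arXiv:1909.10923, 2019.
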